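# Mixing MIR Inequalities with Two Divisible Coefficients and Bounded Integer Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constantino, Miller and Van Vyve described the convex hull of the mixing set with two divisible coefficients, and showed that their description fails when bounds are placed on the integer variables. We describe the convex hull, in the original variables, under arbitrary bounds. More generally, the variables with the larger coefficient may satisfy any integral system of bounds and difference constraints, and those with the smaller coefficient any such system whose graph is a tree. The new inequalities can be separated in $\mathcal O(n^2)$ operations, and in $\mathcal O(n\log n)$ when the tree constraints are simple bounds.

As an application we obtain the convex hulls of two lot-sizing relaxations with a single stock variable. One has a constant lower bound on production that divides the constant capacity, with binary or integer set-ups, and the other has start-ups. We also show that three divisible coefficients behave differently: with nonnegative integer variables, every integral polytope occurs as an affine section of such a hull, whose dimension is polynomial in the dimension and the number of vertices of the polytope.

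## 1 Introduction

We consider the mixed integer set $P^{SIDE}$ defined by

$$s+x_i\ge b_i,\qquad i\in I, \tag{1}$$
$$s+Cz_j\ge d_j,\qquad j\in J, \tag{2}$$
$$s\ge0,\quad x\in\mathbb Z^I,\quad z\in\mathbb Z^J, \tag{3}$$
$$l_i\le x_i-x_{p(i)}\le u_i,\qquad i\in I, \tag{4}$$
$$z\in D. \tag{5}$$

Here $C$ is a positive integer, $b$ and $d$ are real, and $n=|I|+|J|$. The index $p(i)$ is the parent of $i$ in a tree on $I\cup\{0\}$ with root $0$, and $x_0=0$. The bounds satisfy $l_i\in\mathbb Z\cup\{-\infty\}$, $u_i\in\mathbb Z\cup\{+\infty\}$ and $l_i\le u_i$. The polyhedron $D$ is given by any collection of integer bounds on variables $z_j$ and on differences $z_j-z_{j'}$. When $p(i)=0$ for all $i$, the constraints (4) are ordinary bounds, and we speak of the *box case*.

With one coefficient and no side constraints this is the mixing set, whose convex hull was found by Günlük and Pochet [2001]. Miller and Wolsey [2003] showed that integer bounds and difference constraints can simply be appended to that description.

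Constantino, Miller and Van Vyve [2010] studied the set $P^{MMIX}$ given by (1)–(3). Their main result (Theorem 13 there) is that two-level mixing inequalities describe its convex hull, and they separate these inequalities in $\mathcal O(n\log n)$. They extend the result to difference constraints among the $z_j$, and to certain monotonicity constraints when $C$ is very large (Corollaries 14 and 15 and Theorem 30 there). They also give examples in which adding just two nonnegativity constraints creates fractional extreme points.

For any number of divisible coefficients, Zhao and de Farias [2008] gave a polynomial optimization algorithm, and Conforti, Di Summa and Wolsey [2008] and Conforti and Zambelli [2009] gave compact extended formulations. Without divisibility, optimization is NP-hard (Eisenbrand and Rothvoß [2009]). Lower bounds on the integer variables are treated by Conforti et al. [2008] and Di Summa [2008], through optimization algorithms and extended formulations. Yu and Küçükyavuz [2025] allow arbitrary coefficients when all integer variables are binary. To our knowledge, no explicit description in the original variables was available for two divisible coefficients and general bounds.

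Our main result, Theorem 10, gives such a description for $P^{SIDE}$. The inequalities still come from two rounds of mixing. The difference lies in the first round, where the role of the continuous variable is played by $s$ plus the slacks of some of the lower bounds in (4). The theorem covers both of the relaxations that motivated Constantino et al. [2010], which we now recall.

### Lot Sizing with Lower Bounds

Suppose that each set-up produces between $1$ and $C$ units. Let $a_t\ge0$ be the demand and $v_t$ the number of set-ups in period $t$. The stock $s$ at the end of a fixed period $k$ satisfies

$$s\ge\sum_{i=t}^k(v_i-a_i),\qquad 1\le t\le k, \tag{6}$$
$$s\ge\sum_{i=k+1}^t(a_i-Cv_i),\qquad k<t\le n, \tag{7}$$
$$s\ge0,\quad 0\le v\le\bar v,\quad v\in\mathbb Z^n, \tag{8}$$

where $\bar v_t\in\mathbb Z_+\cup\{\infty\}$. Constantino et al. [2010] found the convex hull when $C$ is very large and $\bar v=\infty$. We find it for every positive integer $C$ and every $\bar v$, and in particular for binary set-ups.

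### Lot Sizing with Startups

Let the capacity be $1$, let $w_t$ be the start-up variables, and let the integer $C$ serve as a big-M constant. The relaxation of Constantino et al. [2010] for one stock variable is

$$s\ge\sum_{i=1}^t(a_i-v_i),\qquad 1\le t\le m, \tag{9}$$
$$s\ge\sum_{i=1}^ta_i-C\Big(v_0+\sum_{i=1}^tw_i\Big),\qquad 1\le t\le m, \tag{10}$$
$$s\ge0,\quad v\in\mathbb Z_+^{m+1},\quad w\in\mathbb Z_+^m. \tag{11}$$

As in that paper, the relaxation omits the constraints linking $v$ and $w$.

Section 2 introduces the inequalities, and Section 3 shows how to separate them. Section 4 proves that they give the convex hull, and Section 5 applies this to the two models above. Section 6 treats three coefficients, and Section 7 lists some remaining questions.

## 2 Anchored Two-level Mixing Inequalities

We write $t^+=\max\{t,0\}$, $\operatorname{fr}(t)=t-\lfloor t\rfloor$ and $y(K)=\sum_{i\in K}y_i$. For a scalar $\omega$, the vector $\lfloor z+\omega\rfloor$ has components $\lfloor z_j+\omega\rfloor$. We often use the identity

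$$\int_0^1\lfloor t+\varphi\rfloor\,d\varphi=t. \tag{12}$$

We begin with ordinary mixing. Given numbers $\beta_0$ and $\beta_j$, $j\in J$, let

$$\psi(z)=\max\Big\{\beta_0,\ \max_{j\in J}(\beta_j-Cz_j)\Big\}.$$

Put $\alpha_j=\lceil(\beta_j-\beta_0)/C\rceil$ and $\gamma_j=\beta_j-\beta_0-C(\alpha_j-1)\in(0,C]$. Take distinct indices $j_1,\dots,j_q$ with $\gamma_{j_1}\le\dots\le\gamma_{j_q}$, and set $\gamma_{j_0}=0$. The *mixing forms* of $\psi$ are the affine functions

$$\beta_0+\sum_{k=1}^q(\gamma_{j_k}-\gamma_{j_{k-1}})(\alpha_{j_k}-z_{j_k}),\qquad q\ge0, \tag{13}$$

$$\beta_0+\sum_{k=1}^q(\gamma_{j_k}-\gamma_{j_{k-1}})(\alpha_{j_k}-z_{j_k})+(C-\gamma_{j_q})(\alpha_{j_1}-1-z_{j_1}),\qquad q\ge1. \tag{14}$$

The next lemma is a known form of the theorem of Günlük and Pochet [2001]. Its right-hand side is the standard extension of an $L^\natural$-convex function (Murota [2003]; see Yu and Küçükyavuz [2025] for the connection with mixing). Rounding all variables with one common $\omega$ is also the device of Bertsimas, Teo and Vohra [1999]. We include a proof for completeness.

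**Lemma 1** *For every $z\in\mathbb R^J$,*

$$\max\{M(z): M\text{ a mixing form of }\psi\}=\int_0^1\psi(\lfloor z+\omega\rfloor)\,d\omega .$$

*In particular, the maximum equals $\psi(z)$ when $z$ is integral.*

**Proof:** For $\tau\in(0,C]$, let $\alpha_j(\tau)=\alpha_j$ if $\tau\le\gamma_j$, and $\alpha_j(\tau)=\alpha_j-1$ otherwise. Define

$$\Lambda(\tau,z)=\max\Big\{0,\ \max_j(\alpha_j(\tau)-z_j)\Big\}.$$

For integral $z$ we have $\Lambda(\tau,z)=\lfloor(\psi(z)-\beta_0-\tau)/C\rfloor+1$, so (12) gives $\psi(z)=\beta_0+\int_0^C\Lambda(\tau,z)\,d\tau$. For arbitrary $z$ we have $\Lambda(\tau,\lfloor z+\omega\rfloor)=-\lfloor\omega-\Lambda(\tau,z)\rfloor$, whose average over $\omega$ is $\Lambda(\tau,z)$. Hence

$$\int_0^1\psi(\lfloor z+\omega\rfloor)\,d\omega=\beta_0+\int_0^C\Lambda(\tau,z)\,d\tau .$$

Each mixing form is $\beta_0$ plus the integral of a step function that is at most $\Lambda(\cdot,z)$. It remains to find one that attains equality.

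Let $\theta=\max\{0,\max_j(\alpha_j-1-z_j)\}$, so that $\Lambda(\tau,z)=\max\{\theta,\max_{j:\gamma_j\ge\tau}(\alpha_j-z_j)\}$. Scan $J$ by nonincreasing $\gamma_j$, and keep $j$ if $\alpha_j-z_j$ exceeds $\theta$ and all earlier values. List the kept indices in reverse order as $j_1,\dots,j_q$. Then $\Lambda$ equals $\alpha_{j_k}-z_{j_k}$ on $(\gamma_{j_{k-1}},\gamma_{j_k}]$ and equals $\theta$ on $(\gamma_{j_q},C]$. If $\theta=0$ this gives (13). Otherwise $\theta=\alpha_{j_1}-1-z_{j_1}$, and it gives (14). □

We now bring in the side constraints. Let $y_i=x_i-x_{p(i)}$, and let $P_i$ be the set of nonroot vertices on the path from $0$ to $i$. Thus $x_i=y(P_i)$. Set $P_0=\emptyset$ and $b_0=0$.

An *anchor* is a pair $r=(i,K)$ with $i\in I\cup\{0\}$ and $K\subseteq P_i$, such that $u$ is finite on $P_i\setminus K$. We associate with it

$$b_r=b_i-u(P_i\setminus K),\qquad l_r=l(K),\qquad y_r=y(K).$$

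Every point of $P^{SIDE}$ satisfies $s+y_r\ge b_r$ and $y_r\ge l_r$. In the box case the anchors are $(0,\emptyset)$, the pairs $(i,\{i\})$, and the pairs $(i,\emptyset)$ with $u_i<\infty$.

Define

$$\sigma(z)=\max\Big\{0,\ \max_j(d_j-Cz_j)\Big\},\qquad h_{r,\varphi}(t)=\big\lfloor\max\{b_r,\ t+l_r\}+\varphi\big\rfloor. \tag{15}$$

On $P^{SIDE}$ we have $s\ge\sigma(z)$ and $y_r\in\mathbb Z$. Therefore

$$\lfloor s+\varphi\rfloor+y_r\ge h_{r,\varphi}(\sigma(z)). \tag{16}$$

Suppose that $l_r$ is finite. Because $C$ is an integer, the right-hand side of (16) agrees on $\mathbb Z^J$ with the function $\psi$ given by

$$\beta_0=\lfloor\max\{b_r,l_r\}+\varphi\rfloor,\qquad \beta_j=\lfloor d_j+\varphi\rfloor+l_r .$$

Let $\mathcal M(r,\varphi)$ be the set of its mixing forms. If $l_r=-\infty$, let $\mathcal M(r,\varphi)$ consist of the constant $\lfloor b_r+\varphi\rfloor$.

Let $0=\varphi_1<\dots<\varphi_T$ be the distinct numbers among $0$, $\operatorname{fr}(-b_i)$ and $\operatorname{fr}(-d_j)$, so that $T\le n+1$. Put $\varphi_{T+1}=1$ and $\delta_t=\varphi_{t+1}-\varphi_t$. The right-hand side of (16) is constant in $\varphi$ on each interval $[\varphi_t,\varphi_{t+1})$.

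**Proposition 2** *For $t=1,\dots,T$, let $r_t$ be an anchor and let $M_t\in\mathcal M(r_t,\varphi_t)$. Then the anchored two-level mixing inequality*

$$s\ge\sum_{t=1}^T\delta_t\big(M_t(z)-y_{r_t}\big) \tag{17}$$

*is valid for $P^{SIDE}$.*

**Proof:** By (16) and Lemma 1, $\lfloor s+\varphi\rfloor\ge M_t(z)-y_{r_t}$ for $\varphi\in[\varphi_t,\varphi_{t+1})$. Integrate over $[0,1)$ and use (12). □

The family (17) is finite. The scheme of mixing once for each fractional part and then combining the results is that of Constantino et al. [2010]. What is new is the use of anchors other than $(0,\emptyset)$ in the first round.

For a real point $(x,z)$, define

$$g_r(\varphi)=\int_0^1h_{r,\varphi}\big(\sigma(\lfloor z+\omega\rfloor)\big)\,d\omega-y_r,\qquad F(x,z)=\int_0^1\max_r g_r(\varphi)\,d\varphi. \tag{18}$$

**Proposition 3** *The largest right-hand side of an inequality (17) at $(x,z)$ is $F(x,z)$.*

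**Proof:** The choices for different $t$ are independent. By Lemma 1, the largest value of $M_t(z)-y_r$ for a given anchor $r$ is $g_r(\varphi_t)$. □

**Example 1** We use the instance of Constantino et al. [2010]:

$$s+x_1\ge3.8,\quad s+x_2\ge5.3,\quad s+5z_3\ge1.6,\quad s+5z_4\ge9.9 .$$

They report the following fractional extreme points $(s,x_1,x_2,z_3,z_4)$ when side constraints are appended to their description.

| case | side constraints | point |
|---|---|---|
| (a) | $x_2\ge x_1\ge0$, $z_3\ge z_4\ge0$ | $(5.9,\,0,\,0,\,0.8,\,0.8)$ |
| (b) | $0\le x,z\le1$ | $(5.9,\,0,\,0,\,0,\,0.8)$ |
| (c) | $x_1,z_3\ge0$ | $(62/15,\,0,\,4/3,\,0,\,4/3)$ |

In all three cases there is an anchor with $(y_r,b_r,l_r)=(x_1,3.8,0)$. In (a) and (b) there is also one with $(y_r,b_r,l_r)=(x_2,5.3,0)$. Their forms (13) with the single index $4$ are as follows.

| $\varphi$ | $[0,0.1)$ | $[0.1,0.2)$ | $[0.2,0.7)$ | $[0.7,1)$ |
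|---|---|---|---|---|
| first anchor | $3+(2-z_4)$ | $3+2(2-z_4)$ | $4+(2-z_4)$ | $4+(2-z_4)$ |
| second anchor | $5+4(1-z_4)$ | $5+5(1-z_4)$ | $5+5(1-z_4)$ | $6+4(1-z_4)$ |

Using one anchor throughout gives

$$s+x_1\ge3.8+1.1(2-z_4),\qquad s+x_2\ge5.3+4.6(1-z_4).$$

The first inequality cuts off point (c), and the second cuts off points (a) and (b). Changing from the first anchor to the second at $\varphi=0.7$ gives $s+0.7x_1+0.3x_2+2z_4\ge7.2$. □

## 3 Separation

Fix a real point $(\bar s,\bar x,\bar z)$. The constraints (4) and (5) can be checked directly, so we assume that they hold. Running times count arithmetic operations, comparisons and roundings.

Let $\pi(1),\dots,\pi(|J|)$ order $J$ by nonincreasing $\operatorname{fr}(\bar z_j)$. Put $z^0=\lfloor\bar z\rfloor$, and obtain $z^q$ from $z^{q-1}$ by adding $1$ to component $\pi(q)$. Let $f_q=\operatorname{fr}(\bar z_{\pi(q)})$, with $f_0=1$ and $f_{|J|+1}=0$. Then $\lfloor\bar z+\omega\rfloor=z^q$ on an interval of length $\lambda_q=f_q-f_{q+1}$.

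The numbers $\sigma_q=\sigma(z^q)$ are nonincreasing in $q$. After sorting, they can all be computed in linear time from prefix and suffix maxima.

**Observation 4** *In evaluating the functions $g_r$ at a fixed point satisfying (4), we may assume that $l=0$.*

Indeed, replace every $l_i=-\infty$ by $-N$, where the integer $N$ exceeds the sum of $\sigma_0$, all $|b_i|$, all $|\bar y_i|$ and the absolute values of all finite bounds in (4). The point still satisfies (4), and the anchors are the same. An anchor that had $l_r=-\infty$ now has $\sigma_q+l_r\le b_r$ for all $q$, so no value $h_{r,\varphi}(\sigma_q)$ changes. Next, subtract $l(P_i)$ from both $x_i$ and $b_i$. The bounds become $0$ and $u_i-l_i$. Each of $b_r$, $y_r$ and $h_{r,\varphi}$ decreases by $l_r$, so $g_r$ is unchanged.

With this normalization,

$$g_r(\varphi)=\sum_q\lambda_q\big\lfloor\max\{b_r,\sigma_q\}+\varphi\big\rfloor-\bar y_r. \tag{19}$$

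### 3.1 Choosing the Anchors

**Proposition 5** *Anchors $r_t$ maximizing $g_r(\varphi_t)$, for $t=1,\dots,T$, can be found in $\mathcal O(n^2)$ operations, and in $\mathcal O(n\log n)$ in the box case.*

**Proof:** We let $\varphi$ run through $\varphi_1,\dots,\varphi_T$. Each of the numbers $\lfloor b_i+\varphi\rfloor$ and $\lfloor\sigma_q+\varphi\rfloor$ increases at most once, by $1$. We sort these $\mathcal O(n)$ events.

In the box case there are $\mathcal O(n)$ anchors, which we sort by $b_r$. The initial values (19) are obtained from prefix sums. An increase of $\lfloor b_r+\varphi\rfloor$ adds $\sum_{q:\sigma_q\le b_r}\lambda_q$ to the single value $g_r$. An increase of $\lfloor\sigma_q+\varphi\rfloor$ adds $\lambda_q$ to all $g_r$ with $b_r<\sigma_q$, and these form an initial segment of the list. A segment tree performs each addition, and returns a maximizer, in $\mathcal O(\log n)$.

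For a general tree, put $W_k=\sum_{q\ge k}\lambda_q$ for $0\le k\le|J|+1$. Since the $\sigma_q$ are nonincreasing, for $r=(i,K)$ we have

$$g_r(\varphi)=\max_k\Big\{\sum_{q<k}\lambda_q\lfloor\sigma_q+\varphi\rfloor+W_k\lfloor b_i+\varphi\rfloor-W_k\,u(P_i\setminus K)-\bar y(K)\Big\}.$$

For fixed $i$ and $k$, a best choice is $K=\{e\in P_i: u_e=\infty\text{ or }\bar y_e\le W_ku_e\}$, whatever the value of $\varphi$. Its cost $\kappa_{ik}=W_ku(P_i\setminus K)+\bar y(K)$ is additive along the path. Hence all $\kappa_{ik}$ can be computed in $\mathcal O(n^2)$.

For fixed $k$, the numbers $W_k\lfloor b_i+\varphi\rfloor-\kappa_{ik}$ never decrease during the sweep. Their maximum, a maximizer, and the sum over $q<k$ can therefore be updated in constant time per event. Comparing all $k$ at each $\varphi_t$ and writing out the chosen sets $K$ takes $\mathcal O(n^2)$ in total. □

### 3.2 Computing the Coefficients

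**Proposition 6** *A most violated inequality (17) can be computed in $\mathcal O(n^2)$ operations, and in $\mathcal O(n\log n)$ in the box case.*

**Proof:** Choose the anchors by Proposition 5. The simplex $\Delta$ with vertices $z^0,\dots,z^{|J|}$ is full-dimensional and contains $\bar z$. By Lemma 1, the maximum of the forms in $\mathcal M(r_t,\varphi_t)$ is affine on $\Delta$, with value $h_{r_t,\varphi_t}(\sigma_q)$ at $z^q$. A form attaining the maximum at an interior point of $\Delta$ must then attain it throughout $\Delta$. Take this form as $M_t$.

With $H(v)=\sum_t\delta_th_{r_t,\varphi_t}(v)$, inequality (17) becomes

$$s+\sum_t\delta_ty_{r_t}\ge H(\sigma_0)+\sum_{q=1}^{|J|}\big(H(\sigma_q)-H(\sigma_{q-1})\big)\big(z_{\pi(q)}-z^0_{\pi(q)}\big).$$

The normalization of Observation 4 only translates this inequality, so we may compute it with $l=0$. Direct evaluation takes $\mathcal O(n^2)$.

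In the box case the left-hand side takes linear time. For the right-hand side, write

$$H(v)=\sum_{t:\,b_{r_t}\ge v}\delta_t\lfloor b_{r_t}+\varphi_t\rfloor+\lfloor v\rfloor\sum_{t:\,b_{r_t}<v}\delta_t+\sum_{t:\,b_{r_t}<v,\ \varphi_t\ge1-\operatorname{fr}(v)}\delta_t .$$

Process the values $v=\sigma_q$ in increasing order. The first two sums are running totals. For the third, insert $\delta_t$ at position $t$ of a segment tree as soon as $b_{r_t}<v$, and query a suffix sum. The total is $\mathcal O(n\log n)$. □

Thus bounds do not increase the order of the separation time obtained for $P^{MMIX}$ by Constantino et al. [2010].

## 4 The Convex Hull

We show that a point satisfying (4), (5) and (17) is the mean of a random point $(S,X,Z)$ of $P^{SIDE}$ with finitely many values. We construct $Z$ first, then $S$, and finally $X$. Apart from the uniform variable $\omega$, all random variables below take finitely many values. The probability space is enlarged when necessary.

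The main step is the following lemma. It raises a random variable far enough to meet one requirement, while controlling all the quantities $\mathbb E\lfloor S+\varphi\rfloor$ at once.

**Lemma 7** *Let $R$ be a random variable, $c\in\mathbb R$ and $\zeta\ge0$. There is a random variable $S$ such that*

1. $R\le S\le\max\{R,c\}$;
2. $\mathbb E\lfloor S+\varphi\rfloor\le\max\big\{\mathbb E\lfloor R+\varphi\rfloor,\ \mathbb E\lfloor\max\{R,c\}+\varphi\rfloor-\zeta\big\}$ *for every $\varphi$;*
3. $\mathbb E\lceil c-S\rceil^+\le\zeta$.

**Proof:** Let $V$ consist of the values of $R$ and the points of $c+\mathbb Z$ in $[\min R,c]$. Consider the joint distributions of $(R,S)$ on $V\times V$ that have the given first marginal and satisfy 1 and 2. They form a compact set, which is nonempty because $S=R$ qualifies. Choose one that maximizes $\mathbb ES$, and suppose that $\Gamma=\mathbb E\lceil c-S\rceil^+>\zeta$.

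For each value $t<c$ that $S$ takes with positive probability, let $\rho(t)\in(0,1]$ be the distance from $t$ to the first point of $c+\mathbb Z$ strictly above $t$. Let $t^*$ minimize this distance, and put $\rho=\rho(t^*)$. Move probability

$$\varepsilon=\min\{\Pr(S=t^*),\ \Gamma-\zeta\}>0$$

from $S=t^*$ to $S=t^*+\rho$, leaving $R$ unchanged. The new value lies in $V$ and is at most $c$. So condition 1 is preserved and $\mathbb ES$ increases. We obtain a contradiction by showing that condition 2 is preserved too.

Fix $\varphi$. The move changes $\mathbb E\lfloor S+\varphi\rfloor$ only if $(t^*,t^*+\rho]$ meets $-\varphi+\mathbb Z$, and then it adds exactly $\varepsilon$. In that case every interval $(c-k-\rho,\,c-k]$ with $k\in\mathbb Z$ meets $-\varphi+\mathbb Z$.

Let $t<c$ be a value of $S$ before the move. Since $\rho(t)\ge\rho$, the interval $(t,c]$ contains $\lceil c-t\rceil$ of these disjoint intervals. Hence

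$$\lfloor c+\varphi\rfloor-\lfloor t+\varphi\rfloor\ge\lceil c-t\rceil .$$

Condition 1 gives $\max\{S,c\}=\max\{R,c\}$. Taking expectations, we find that before the move

$$\mathbb E\lfloor S+\varphi\rfloor\le\mathbb E\lfloor\max\{R,c\}+\varphi\rfloor-\Gamma .$$

As $\varepsilon\le\Gamma-\zeta$, condition 2 still holds after the move. □

Because Lemma 7 never raises a value beyond $c$, it can be applied repeatedly, in increasing order of $c$.

**Proposition 8** *Suppose that $l=0$ and that the real point $(x,z)$ satisfies (4). Let $\omega$ be uniform on $[0,1)$, and let $R=\sigma(\lfloor z+\omega\rfloor)$. There is a random variable $S\ge R$ such that $\mathbb ES\le F(x,z)$ and*

$$\mathbb E\lceil b_r-S\rceil^+\le y_r\quad\text{for every anchor } r. \tag{20}$$

**Proof:** We have $y_r\ge0$ and $g_r(\varphi)=\mathbb E\lfloor\max\{R,b_r\}+\varphi\rfloor-y_r$. Start with $S=R$. Since $R\ge0$, we have $\mathbb E\lfloor R+\varphi\rfloor=g_{(0,\emptyset)}(\varphi)$. So initially

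$$\mathbb E\lfloor S+\varphi\rfloor\le\max_r g_r(\varphi)\quad\text{for all }\varphi. \tag{21}$$

Take the anchors in order of nondecreasing $b_r$. For each of them, apply Lemma 7 to the current $S$ with $c=b_r$ and $\zeta=y_r$.

When $r$ is reached, condition 1 of the earlier steps gives $R\le S\le\max\{R,b_r\}$. Thus $\max\{S,b_r\}=\max\{R,b_r\}$, and the second term in condition 2 is exactly $g_r(\varphi)$. It follows that (21) is preserved. The step establishes (20) for $r$, and later steps preserve it because they only increase $S$. At the end, integrating (21) gives $\mathbb ES\le F(x,z)$. □

To construct $X$ we use an integer form of water filling. The point of the next lemma is that one variable $Y$ serves all values of $b$.

**Lemma 9** *Let $S$ be a random variable, let $u\in\mathbb Z_+\cup\{\infty\}$, and let $y$ be a real number with $0\le y\le u$. There is an integer random variable $Y$ with $0\le Y\le u$ and $\mathbb EY=y$ such that, for every real $b$,*

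$$\mathbb E\lceil b-S-Y\rceil^+\le\max\big\{\mathbb E\lceil b-S\rceil^+-y,\ \ \mathbb E\lceil b-u-S\rceil^+\big\}.$$

*The last expectation is read as $0$ when $u=\infty$.*

**Proof:** If $y=u$, take $Y=u$. Otherwise let $Y_\tau=\min\{u,\lceil\tau-S\rceil^+\}$. The function $\tau\mapsto\mathbb EY_\tau$ is a nondecreasing, left-continuous step function. It vanishes for small $\tau$ and tends to $u>y$. So there is a largest $\tau$ with $\mathbb EY_\tau\le y$, and the right limit $Y_{\tau+}$ has mean greater than $y$. Let $Y$ equal $Y_\tau$ or $Y_{\tau+}$ according to an independent coin, chosen so that $\mathbb EY=y$.

If $b\le\tau$, then $Y\ge\min\{u,\lceil b-S\rceil^+\}$, and so $\lceil b-S-Y\rceil^+\le\lceil b-u-S\rceil^+$. If $b>\tau$, then $0\le Y\le\lceil b-S\rceil^+$, and so $\lceil b-S-Y\rceil^+=\lceil b-S\rceil^+-Y$. Take expectations. □

**Theorem 10** *The convex hull of $P^{SIDE}$ is described by (4), (5) and the anchored two-level mixing inequalities (17). Equivalently,*

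$$\operatorname{conv}(P^{SIDE})=\{(s,x,z):\ (4),\ (5),\ s\ge F(x,z)\}.$$

**Proof:** The two descriptions agree by Proposition 3, and they are valid by Proposition 2.

Conversely, let $(s,x,z)$ satisfy (4), (5) and $s\ge F(x,z)$. The normalization of Observation 4 restricts and translates $P^{SIDE}$. It preserves (4) and the value of $F$ at the given point. We may therefore assume that $l=0$.

Let $Z=\lfloor z+\omega\rfloor$ with $\omega$ uniform on $[0,1)$. Then $\mathbb EZ=z$. The map $t\mapsto\lfloor t+\omega\rfloor$ is monotone, fixes the integers and commutes with integer translations, so $Z\in D$. Take $S$ from Proposition 8. As $S\ge\sigma(Z)$, we have $S\ge0$, and $(S,Z)$ satisfies (2).

Set $X_0=0$ and work down the tree. At vertex $i$, apply Lemma 9 to $S+X_{p(i)}$, $u_i$ and $y_i$. Call the result $Y_i$, and set $X_i=X_{p(i)}+Y_i$. Then $X$ is integral, satisfies (4), and has mean $x$.

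By induction on the depth of $i$, for every real $b$,

$$\mathbb E\lceil b-S-X_i\rceil^+\le\max_{K\subseteq P_i}\Big\{\mathbb E\big\lceil b-u(P_i\setminus K)-S\big\rceil^+-y(K)\Big\}, \tag{22}$$

where an expectation involving an infinite bound is read as $0$. Indeed, (22) is an equality for $i=0$. In the inductive step, the first term of Lemma 9 is bounded using the sets $K$ that contain $i$, and the second using the sets that do not.

Now take $b=b_i$ in (22). If $(i,K)$ is an anchor, its term is nonpositive by (20). Otherwise its term is $-y(K)\le0$. Hence $\lceil b_i-S-X_i\rceil^+=0$ with probability one, which is (1).

Finally, $\mathbb ES\le F(x,z)\le s$. Adding the nonnegative constant $s-\mathbb ES$ to $S$ gives a random point of $P^{SIDE}$ with mean $(s,x,z)$. □

Two further kinds of constraint can be accommodated. The first corollary gives the convex hull when all variables, including $s$, are bounded.

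**Corollary 11** *In the box case, let $U\ge0$, and suppose that the side constraints include $x_i\ge\lceil b_i-U\rceil$ and $z_j\ge\lceil(d_j-U)/C\rceil$ for all $i$ and $j$. Then*

$$\operatorname{conv}(P^{SIDE}\cap\{s\le U\})=\operatorname{conv}(P^{SIDE})\cap\{s\le U\}.$$

These bounds follow from (1)–(3) and $s\le U$, so including them loses no generality.

**Proof:** For every feasible integral $(x,z)$, the least feasible $s$ is at most $U$. Consider a convex combination of points of $P^{SIDE}$ whose $s$-coordinate is at most $U$. That coordinate lies between $U$ and the corresponding average of the least values. So we can choose each individual $s$-coordinate between its least value and $U$ without changing the average. The other inclusion is clear. □

**Corollary 12** *Let $I'\subseteq I$ be a set of leaves with $p(i)=0$, $l_i=-\infty$ and $u_i=\infty$. Let $D'$ be defined by any constraints $x_i-x_{i'}\le c_{ii'}$ with $i,i'\in I'$ and $c_{ii'}\in\mathbb Z$. Then $\operatorname{conv}(P^{SIDE}\cap D')=\operatorname{conv}(P^{SIDE})\cap D'$.*

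**Proof:** Let $(s,x,z)\in D'$ be the mean of a random point $(S,X,Z)$ of $P^{SIDE}$. Realize this random point as a step function of a uniform $\omega\in[0,1)$, with $\operatorname{fr}(S)$ nonincreasing in $\omega$.

For $i\in I'$, the variable $V_i=\lceil b_i-\operatorname{fr}(S)\rceil$ is nondecreasing in $\omega$ and takes at most two consecutive integer values. Hence $V_i=\lfloor\mathbb EV_i+\omega\rfloor$ almost surely. Also $\mathbb EV_i\le x_i+\mathbb E\lfloor S\rfloor$ by (1). Replace $X_i$, for $i\in I'$, by

$$X_i'=\big\lfloor x_i+\mathbb E\lfloor S\rfloor+\omega\big\rfloor-\lfloor S\rfloor .$$

Then $\mathbb EX_i'=x_i$ and $X_i'\ge V_i-\lfloor S\rfloor\ge b_i-S$, and the new random point lies in $D'$. The other inclusion is clear. □

## 5 Capacitated Lot Sizing with Lower Bounds or Startups

For (6)–(8), set $x_t=-\sum_{i=t}^kv_i$ and $b_t=-\sum_{i=t}^ka_i$ for $t\le k$. Set $z_t=\sum_{i=k+1}^tv_i$ and $d_t=\sum_{i=k+1}^ta_i$ for $t>k$. The tree is the path $0,k,k-1,\dots,1$, with $y_t=-v_t$, $l_t=-\bar v_t$ and $u_t=0$. The bounds on $v_{k+1},\dots,v_n$ define $D$.

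For (9)–(11), set $x_t=\sum_{i=1}^tv_i$. The tree is the path $0,1,\dots,m$, with $l=0$ and $u=\infty$. The $z$ variables are the partial sums $v_0,\ v_0+w_1,\dots$, and the first of them receives the redundant constraint $s+Cv_0\ge0$. The nonnegativity of $v_0$ and $w$ defines $D$.

Both changes of variables are unimodular. Theorem 10 and Proposition 6 therefore give the following.

**Corollary 13** *For every positive integer $C$, the convex hulls of (6)–(8) and of (9)–(11) are described by the bounds on the integer variables and the inequalities (17). Separation takes a number of operations quadratic in the number of periods.*

In one important case the new anchors are not needed.

**Proposition 14** *Suppose that $\bar v_t=\infty$ for all $t\le k$. For every positive integer $C$, the convex hull of (6)–(8) is the intersection of $\operatorname{conv}(P^{MMIX})$ with the bounds $0\le v\le\bar v$.*

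**Proof:** The set $P^{MMIX}$ is the box case with no finite bounds. For it, the functions $g_r$ are $g_{(0,\emptyset)}$ and the functions $\lfloor b_t+\varphi\rfloor-x_t$.

Now consider an anchor $r=(t,K)$ of (6)–(8), at a point with $0\le v\le\bar v$. We have $b_r=b_t\le0$. If $K=\emptyset$, then $g_r=g_{(0,\emptyset)}$ because $\sigma\ge0$. Otherwise $l_r=-\infty$ and

$$g_r(\varphi)=\lfloor b_t+\varphi\rfloor+v(K)\le\lfloor b_t+\varphi\rfloor-x_t,$$

with equality for $K=P_t$. So the two sets have the same value of $F$ at this point. Apply Theorem 10 to both. □

This removes the assumption that $C$ is very large from the lot-sizing result of Constantino et al. [2010]. A remark in Section 4 of that paper suggests that the assumption cannot be removed, on the basis of case (a) of Example 1. That case, however, bounds $x$ from below, whereas $v\ge0$ bounds $x$ from above. With binary set-ups the new inequalities are needed.

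**Example 2** Take $n=2$, $k=1$, $C=2$, $a=(0,2)$ and $\bar v=(1,1)$. The point $(s,v_1,v_2)=(1,1,\tfrac12)$ satisfies the bounds. It lies in $\operatorname{conv}(P^{MMIX})$, being the midpoint of $(0,0,1)$ and $(2,2,0)$. The anchor $(1,\{1\})$ gives $s\ge v_1+(1-v_2)$, which cuts it off. □

## 6 Three Divisible Coefficients

When $b$ and $d$ are integral we have $T=1$. Every inequality (17) then has coefficient $1$ on $s$ and integer coefficients elsewhere. This property fails with three coefficients.

**Example 3** Consider $s+x\ge2$, $s+2z\ge4$ and $s+4v\ge3$, with $s\ge0$ and $x,z,v\in\mathbb Z_+$. The inequality

$$s+\tfrac12x+z+v\ge4$$

is valid, as one checks for $\lfloor s\rfloor=0,1,2,3$ and for $s\ge4$. It is tight at the affinely independent points $(0,2,2,1)$, $(2,0,1,1)$, $(3,0,1,0)$ and $(4,0,0,0)$, so it defines a facet. □

In fact, three coefficients suffice to encode general linear systems.

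**Theorem 15** *Let $A=(a_{qg})$ be an $m\times N$ matrix with entries in $\{1,\dots,B\}$. There are a mixing set $P^A$ with three divisible coefficients and $\mathcal O(mN)$ nonnegative integer variables, and an injective affine map $\Theta$ on $\mathbb R^m$, such that*

$$\Theta(\eta)\in\operatorname{conv}(P^A)\iff\eta=A\xi\ \text{ for some }\xi\in[0,1]^N .$$

*The data of $P^A$ are integers bounded by a polynomial in $m$, $N$ and $B$. Both $P^A$ and $\Theta$ can be constructed in a number of operations polynomial in $m$ and $N$.*

**Proof:** We construct a face spanned by pairs of points, and then fix the total weight of each pair. The notation is local to this proof. Throughout, $1\le q\le m$ and $1\le g\le N$.

*(a) The set.* Put

$$\lambda_0=1,\qquad\lambda_q=2B+m+q,\qquad\mu_{qg}=\lambda_qa_{qg},\qquad L_g=\sum_q\mu_{qg}.$$

Since $\lambda_q<2\lambda_k$ for all $k\ge1$, we have

$$2B<\mu_{qg}<2B\lambda_k\qquad(1\le k\le m). \tag{23}$$

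Let $G=1+\max_gL_g$, $C=(N+1)G$, $C'=(m+1)C$ and $c_{qg}=gG+2Bq$. For $0\le k\le m$, call $[kC,(k+1)C]$ *block* $k$, and call the points $kC+c_{qg}$ its *marks*. As $2Bm<L_g<G$, the marks lie inside their blocks, consecutive marks are at least $2B$ apart, and each mark is more than $2B$ from the start of its block.

Define the intervals

$$\mathcal J_{0g}=[c_{mg}-L_g,\ c_{mg}],\qquad \mathcal J_{qg}=[qC+c_{qg}-a_{qg},\ qC+c_{qg}].$$

They are pairwise disjoint, and no left endpoint is a mark. The interval $\mathcal J_{0g}$ lies in block $0$ and contains exactly the marks $c_{1g},\dots,c_{mg}$. The interval $\mathcal J_{qg}$ lies in block $q$, and its only mark is its right endpoint. List these $E=(m+1)N$ intervals from left to right as $[\beta_e,\beta_e']$. The set $P^A$ is given by

$$s+x_q\ge qC,\qquad s+Cz_{qg}\ge mC+c_{qg},\qquad s+C'v_e\ge\beta_e,$$

with $s\ge0$ and with $x$, $z$, $v$ nonnegative and integral.

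*(b) An auxiliary function.* For $s\ge0$ let

$$\Phi(s)=\lambda_ms+\sum_q(\lambda_q-\lambda_{q-1})(qC-s)^++\sum_{q,g}\mu_{qg}\Big\lceil\frac{mC+c_{qg}-s}{C}\Big\rceil^+ .$$

This function is nonnegative and right-continuous. It has slope $\lambda_k$ in block $k$ and slope $\lambda_m$ beyond block $m$, and it drops by $\mu_{qg}$ at each mark $kC+c_{qg}$. We claim that

$$\Phi(\beta_e)=\Phi(\beta_e')<\Phi(s)\qquad\text{for all }s>\beta_e,\ s\ne\beta_e'. \tag{24}$$

By the second inequality in (23), the value of $\Phi$ at any mark outside block $0$ exceeds its value at the preceding mark. So if $t$ is the last mark of block $0$ or any later mark, then $\Phi(s)>\Phi(t)$ for all $s>t$. Across $\mathcal J_{qg}$ the function rises by $\lambda_qa_{qg}$ and then drops by the same amount. This proves (24) for the intervals $\mathcal J_{qg}$.

Across $\mathcal J_{0g}$, the total rise and the total drop both equal $L_g$. By the first inequality in (23), the values at the successive marks of this interval strictly decrease. Hence $\Phi$ is strictly larger in the interior of $\mathcal J_{0g}$ than at its endpoints. It also strictly increases between $\mathcal J_{0g}$ and $\mathcal J_{0,g+1}$. This proves (24) for the remaining intervals.

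*(c) A face.* Put $\nu_1=\Phi(\beta_1)+1$ and $\nu_e=\Phi(\beta_e)-\Phi(\beta_{e-1})$ for $e\ge2$. These numbers are positive by (24). Consider the inequality

$$\lambda_ms+\sum_q(\lambda_q-\lambda_{q-1})x_q+\sum_{q,g}\mu_{qg}z_{qg}+\sum_e\nu_ev_e\ge\Phi(\beta_E). \tag{25}$$

On $P^A$ its left-hand side is at least $\Phi(s)+\sum_{e:\beta_e>s}\nu_e$. If $s<\beta_1$, this exceeds $\Phi(\beta_E)$. Otherwise it equals $\Phi(\beta_E)+\Phi(s)-\Phi(\beta_e)$, where $e$ is the last index with $\beta_e\le s$. So (25) is valid by (24).

All coefficients in (25) are positive. Its tight points in $P^A$ are therefore exactly the points $p_e$ and $p_e'$ obtained by taking $s=\beta_e$ and $s=\beta_e'$, respectively, and giving every integer variable its least feasible value. The face defined by (25) is the convex hull of these $2E$ points.

*(d) A section of the face.* Let $p^*=\frac1E\sum_ep_e$. The coordinate $v_e$ of $p_f$ and of $p_f'$ is $1$ if $f<e$ and $0$ otherwise. A convex combination of the $2E$ points thus has $v=v^*$ exactly when each pair has total weight $1/E$. Such combinations are the points

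$$p^*+\frac1E\sum_e\xi_e(p_e'-p_e),\qquad \xi\in[0,1]^E. \tag{26}$$

Replace $(s,x)$ by the affine coordinates $t_0,\dots,t_m$ defined by $s=\sum_kt_k$ and $x_q=qC-\sum_{k<q}t_k$. The terms of (25) in $s$ and $x$ become $\sum_k\lambda_kt_k$ plus a constant. For $\mathcal J_{0g}$, the vector $p_e'-p_e$ has entry $L_g$ at $t_0$ and entry $-1$ at each of $z_{1g},\dots,z_{mg}$. For $\mathcal J_{qg}$, it has entry $a_{qg}$ at $t_q$ and entry $-1$ at $z_{qg}$. All other entries vanish.

Define $\Theta(\eta)$ by

$$v=v^*,\qquad z_{qg}=z^*_{qg}-\frac1E,\qquad t_q=t_q^*+\frac{\eta_q}E,\qquad t_0=t_0^*+\frac1E\Big(\sum_gL_g-\sum_q\lambda_q\eta_q\Big).$$

This map is affine and injective, and $\Theta(\eta)$ always satisfies (25) with equality. So $\Theta(\eta)\in\operatorname{conv}(P^A)$ if and only if it has the form (26). Indexing $\xi$ like the intervals, this means

$$\xi_{0g}+\xi_{qg}=1,\qquad\sum_ga_{qg}\xi_{qg}=\eta_q,\qquad\sum_gL_g(1-\xi_{0g})=\sum_q\lambda_q\eta_q .$$

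The first equations say that $\xi_{qg}=1-\xi_{0g}$ is independent of $q$. The last equation follows from the others, because $L_g=\sum_q\lambda_qa_{qg}$. Hence the system has a solution in $[0,1]^E$ exactly when $\eta\in A[0,1]^N$. The size bounds are immediate from the construction. □

**Corollary 16** *The convex hull of any $N$ points of $\mathbb Z^k$ is affinely isomorphic to an affine section of the convex hull of a mixing set with three divisible coefficients and $\mathcal O(kN)$ nonnegative integer variables.*

**Proof:** Translate the points so that their coordinates are positive, and take them as the columns of a matrix. Append a row of ones to obtain $A$. Then restrict $\Theta$ to the hyperplane $\eta_{k+1}=1$. □

A separation algorithm for these sets thus decides membership in the convex hull of an arbitrary finite list of integer points. De Loera, Haddock and Rademacher [2020] show that linear programming reduces in strongly polynomial time to such membership problems. So although polynomial separation is possible through extended formulations, a strongly polynomial analogue of Proposition 6 for three coefficients would give a strongly polynomial algorithm for general linear programming.

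## 7 Conclusions and Future Directions

With two divisible coefficients, two rounds of mixing give the convex hull under arbitrary bounds, provided that the first round is anchored at the bounds. The same holds under the more general side constraints (4) and (5). With three coefficients, nonnegativity alone makes the hull rich enough to encode general linear systems.

Our proof uses the tree structure in (22). Apart from Corollary 12, it does not cover difference constraints on $x$ whose graph has cycles, and it does not cover constraints linking $x$ with $z$. Both cases merit further study.

The results of Section 5 concern one stock variable at a time. Constantino et al. [2010] show that intersecting such hulls over all periods need not give the hull of the full Wagner–Whitin model with lower bounds. We leave the description of that polyhedron open.
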